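# BPA: Round-Optimal Burkholder-Penalized Aggregation for Smooth Distributed Learning in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many communication rounds are needed, in high dimension $d$, to minimize an average of convex losses that are held by different workers and are smooth in the $\ell_p$ norm, $2\le p\le\infty$. The losses may be arbitrarily heterogeneous. Methods that aggregate gradients need about $\varepsilon^{-p/(p+2)}$ rounds to reach accuracy $\varepsilon$, so they cannot be accelerated at all in $\ell_\infty$. We show that local computation removes this barrier. Our methods, called *Burkholder-Penalized Aggregation* (BPA), tie each local model to the master's model by a weighted sum of powers of norms. With $P=\min\{p,\log_2 d\}$, we prove that: i) BPA needs $O(\sqrt{P/\varepsilon})$ rounds of $\tilde O(d)$-bit messages; ii) every protocol with messages of polynomial length needs $\Omega(\min\{1/\varepsilon,\sqrt{P/\varepsilon}\})$ rounds, which is tight up to a universal constant. For the Schatten-$p$ and operator norms, $O(P/\sqrt\varepsilon)$ rounds suffice.

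## 1 Introduction

In federated learning, workers fit a common model while their data stay where they were collected (McMahan et al. 2017). Communication is usually far more expensive than computation. Practical methods therefore take many local steps between messages.

However, when the workers' data are unrelated, worst-case theory has given little support to this practice. For convex losses that are smooth in the Euclidean norm, Arjevani and Shamir (2015) showed that, within a broad class of methods, unlimited local computation cannot beat accelerated gradient descent with one gradient per round. Other norms also matter in learning: sign-based and spectral optimizers are analyzed in the $\ell_\infty$ and operator norms (Balles et al. 2020; Bernstein and Newhouse 2024). There the best dimension-free rate of gradient methods is about $1/T$ after $T$ rounds, rather than $1/T^2$.

This paper asks whether that slowdown is a limit of communication or only a limit of gradient queries. We find the optimal rate for every $2\le p\le\infty$. For each $p>2$, local computation saves a polynomial factor in the number of rounds.

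### 1.1 Related work

Local computation is known to help when the losses are similar (Shamir et al. 2014). Without similarity, the Euclidean results either match the accelerated round complexity (Mishchenko et al. 2022) or show that it cannot be improved (Arjevani and Shamir 2015; Woodworth et al. 2020). Non-Euclidean distributed methods (Duchi et al. 2012; Rogozin et al. 2021; Beznosikov et al. 2023) use a regularizer that is strongly convex in the given norm. On the $\ell_p$ ball with $p>2$, such a regularizer has range $\Omega(d^{1-2/p})$. The $\ell_\infty$ barrier has been bypassed for problems given by an explicit matrix, through area convexity (Sherman 2017) and coordinate methods (Sidford and Tian 2018). To our knowledge, no such result was known for general smooth losses in the distributed model.

We use several earlier ideas. Li et al. (2019) tie local models to the master's model by an $\ell_p$-norm penalty, and show that the size of the local gradients determines how large it must be. Our gradient correction is that of Shamir et al. (2014). Our potential is built from a function of Burkholder (1991). Foster et al. (2017) used such functions in online learning, and here they play a role close to that of Sherman's regularizers. Theorem 1 adapts the change-of-density arguments of Rosenthal (1973) and Maurey (1974). The last step of our lower bound is a pointer-chasing argument in the manner of Nisan and Wigderson (1993).

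### 1.2 Our contributions

c1) We develop BPA, whose error decays as $1/T^2$ in all $\ell_p$ and Schatten-$p$ norms with $p\ge2$, with at most polylogarithmic dependence on the dimension. Its plain $\ell_p$ version is explicit and uses polynomially many local gradient steps.

c2) We prove that every $\ell_p$-smooth convex function has a separable majorant, described by $d$ weights, that improves the error of BPA from $P^2/T^2$ to $P/T^2$.

c3) We prove a matching lower bound for arbitrary randomized protocols, including the dependence on $p$ and $\log d$.

## 2 Distributed Gradient Methods

A master and $m\ge2$ workers wish to solve
$$\min_{x\in K}\;F(x):=\frac1m\sum_{i=1}^m f_i(x).\tag{1}$$
The compact convex set $K\subset\mathbb R^d$ is public and lies in a ball of radius $B$ about the origin. The convex loss $f_i$ is known only to worker $i$. It is *$L$-smooth* in a norm $\|\cdot\|$, meaning that it is differentiable and
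$$f_i(x+y)\le f_i(x)+\langle\nabla f_i(x),y\rangle+\tfrac L2\|y\|^2\qquad\text{for all }x,y\in\mathbb R^d.$$

In one *round*, every worker sends a message to the master, which replies to each worker. The master holds no data and produces the output. As in Arjevani and Shamir (2015), local computation is unrestricted.

We write $x^*$ for a solution of (1) and $q$ for the exponent conjugate to $p$. We assume $d\ge4$ and put $P=\min\{p,\log_2d\}$. The letters $c,C$ denote universal positive constants.

**Gradient aggregation is slow when $p>2$.** Suppose the workers only return values and gradients at a point chosen by the master. Taking all $f_i$ equal, the lower bound of Guzmán and Nemirovski (2015) applies. On the $\ell_p$ ball, every such deterministic method has worst-case error
$$\Omega\!\left(\frac{LB^2}{P\,T^{1+2/p}}\right)\qquad\text{for }T\le d.$$
In high dimension and up to logarithms, this persists with randomization and polynomially many query points per round (Diakonikolas and Guzmán 2020). For $p=\infty$ it is nearly attained by the Frank–Wolfe method, whose error is $O(LB^2/T)$ in every norm (Jaggi 2013). Passing to the Euclidean norm restores acceleration, but multiplies the error by $d^{1-2/p}$.

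## 3 BPA for Round-Efficient Distributed Learning

If $p>\log_2d$, then $\|x\|_p\le\|x\|_P\le2\|x\|_p$. We may therefore replace $p$ by $P$ and $B$ by $2B$. After this replacement and a rescaling, we describe the methods for $p\le\log_2 d$ and $L=B=1$.

Fix an *anchor* $\hat x\in K$ and define
$$h_i(y)=f_i(\hat x+y)-f_i(\hat x)-\langle\nabla f_i(\hat x),y\rangle .$$
Give the master a model $x_0$ and worker $i$ a model $x_i$. Convexity of $h_i$ yields
$$F\Big(\frac{\hat x+x_0}2\Big)\le F(\hat x)+\frac12\Big[\langle\nabla F(\hat x),x_0-\hat x\rangle+\frac1m\sum_i\big(h_i(x_i-\hat x)+h_i(x_0-x_i)\big)\Big].\tag{2}$$
When all models equal $x^*$, the bracket is $F(x^*)-F(\hat x)$. Any models that match this value therefore halve the optimality gap.

The term $h_i(x_0-x_i)$ penalizes disagreement, but the master cannot evaluate it. In a phase of $\tau$ rounds we replace it by a penalty $\Psi_i$, known to both sides, such that
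$$h_i(y/\tau)\le\frac{\kappa}{\tau^2}\big(1+\Psi_i(y)\big)\qquad\text{for all }y.\tag{3}$$

### 3.1 $\ell_p$-norm BPA

Let $\mu\in\mathbb R^d_{\ge0}$ satisfy $\sum_j\mu_j\le1$. For $2\le s\le p$ put
$$\|y\|_{s,\mu}=\Big(\sum_j\mu_j^{1-s/p}|y_j|^s\Big)^{1/s},\qquad\gamma_s=\sqrt{s/p},$$
with $\|y\|_{p,\mu}=\|y\|_p$. Hölder's inequality gives $\|y\|_{s,\mu}\le\|y\|_p$. Our penalties have the form
$$\Psi_i(y)=\sum_{s\in S}\gamma_s\Big(\frac{\|y\|_{s,\mu_i}}s\Big)^s,\qquad S\subseteq\{p,p/2,p/4,\dots\}\cap[2,p].\tag{4}$$
Note that $\sum_{s\in S}\gamma_s\le4$. *Plain BPA* takes $S=\{p\}$ and $\kappa=p^2$. Then the weights play no role, and (3) follows from $h_i(y)\le\|y\|_p^2/2$.

The penalty enters the updates through Burkholder's function. For $s\ge2$ and $\alpha_s=s(1-1/s)^{s-1}$, define on $\mathbb R^2$
$$\phi_s(x,y)=\begin{cases}|y|^s-(s-1)^s|x|^s,&|y|\le(s-1)|x|,\\ \alpha_s\big(|y|-(s-1)|x|\big)\big(|x|+|y|\big)^{s-1},&\text{otherwise.}\end{cases}$$

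**Proposition 1.** *The function $\phi_s$ is continuously differentiable, concave along the directions $(1,0)$ and $(1,-1)$, and convex along $(0,1)$. It satisfies $\phi_s(x,0)\le0$ and $\phi_s(x,y)\ge|y|^s-(s-1)^s|x|^s$. For $|x|\le1$, its partial derivatives are at most $s^{s+1}\max\{1,|y|/s\}^s$ in absolute value.*

The potential of worker $i$ is
$$U_i(x,y)=\frac\kappa\tau\sum_{s\in S}\gamma_ss^{-s}\sum_j\mu_{ij}^{1-s/p}\phi_s(x_j,y_j).$$
Worker $i$ and the master both store two vectors: the accumulated disagreement $y_i$ and a slope $v_i$. Given the current $y_i$, define
$$\omega_i(z)=\nabla_{z'}U_i(z',y_i+z-z')\big|_{z'=z},\qquad\bar\omega_i(z)=\nabla_{z'}U_i(z',y_i-z)\big|_{z'=z}.$$

*Local descent* on a bounded vector field $\xi$ runs the Euclidean projected steps $z_{l+1}=\Pi_K(z_l-\eta\,\xi(z_l))$ for $l=1,\dots,N$, so that
$$\frac1N\sum_{l=1}^N\langle\xi(z_l),z_l-x\rangle\le\delta\qquad\text{for all }x\in K.\tag{5}$$
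If $K$ has Euclidean diameter $D$ and $\|\xi\|_2\le\Xi$ on $K$, then $N\ge(D\Xi/\delta)^2$ and $\eta=D/(\Xi\sqrt N)$ suffice (Zinkevich 2003).

> **Algorithm 1: BPA**
>
> In one initial round, the master collects the gradients at some $z\in K$ and broadcasts $\hat x\in\arg\min_{x\in K}\langle\nabla F(z),x\rangle$.
>
> Phase $n=0,1,\dots$ sets $\tau=\lceil2^{n/4}\rceil$, $\delta=\tau^{-2}$ and $y_i=v_i=0$. It then repeats the following round $\tau$ times.
>
> **Worker $i$:**
> 1. Run local descent on $\xi(z)=\nabla f_i(z)-\nabla f_i(\hat x)+v_i-\omega_i(z)$.
> 2. Set $x_i$ and $v_i$ to the averages of $z_l$ and $\omega_i(z_l)$. Then set $y_i\leftarrow y_i+x_i$.
> 3. Send $x_i$ and $v_i$. In the first round of the phase, also send $\nabla f_i(\hat x)$ and $\mu_i$.
>
> **Master:**
> 1. Run local descent on $\xi(z)=\nabla F(\hat x)+\frac1m\sum_i(v_i-\bar\omega_i(z))$.
> 2. Set $x_0$ and each $v_i$ to the averages of $z_l$ and $\bar\omega_i(z_l)$. Then set $y_i\leftarrow y_i-x_0$.
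> 3. Send $x_0$ and $v_i$ to worker $i$.
>
> At the end of the phase, set $\hat x\leftarrow(\hat x+\bar x_0)/2$, where $\bar x_0$ averages the master's $\tau$ models. The output is the latest anchor.

### 3.2 Generalization to reweighted penalties

The plain penalty must cover every smooth loss at once. A single loss has much more structure, and its owner can describe that structure in one vector.

For $p\ge4$, *reweighted BPA* takes $S=\{p,p/2,\dots\}\cap[4,p]$ and $\kappa=C_0p$. In each phase, worker $i$ chooses $\mu_i$ by applying Theorem 1 below to $h_i$. For $p<4$, reweighted BPA is plain BPA.

**Remark 1 (Relation to ADMM).** For $p=2$ we have $\phi_2(x,y)=y^2-x^2$. With exact local solves, a phase is then consensus ADMM (Boyd et al. 2011) applied to the corrected losses.

## 4 Convergence Analysis

All proofs are in the supplementary document. We use two assumptions, neither of which relates one worker's loss to another's.

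**Assumption 1 (Convexity and smoothness).** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$ in the norm $\|\cdot\|$.

**Assumption 2 (Bounded domain).** $K$ is compact and convex, and $\|x\|\le B$ on $K$.

We begin by showing that good weights exist.

**Theorem 1.** *There is a universal constant $C_0\ge1$ with the following property. Let $4\le p<\infty$ and $S=\{p,p/2,\dots\}\cap[4,p]$. Let $h$ be convex and $1$-smooth in $\ell_p$, with $h(0)=0$ and $\nabla h(0)=0$. For every $\tau>0$ there is $\mu\ge0$ with $\sum_j\mu_j\le1$ such that*
$$h(y/\tau)\le\frac{C_0\,p}{\tau^2}\Big(1+\sum_{s\in S}\gamma_s\Big(\frac{\|y\|_{s,\mu}}s\Big)^s\Big)\qquad\text{for all }y\in\mathbb R^d.$$

Thus (3) holds with $\kappa$ of order $p$ rather than $p^2$. The next theorem converts $\kappa$ into a rate.

**Theorem 2.** *Let Assumptions 1 and 2 hold for the $\ell_p$ norm, $2\le p\le\infty$. After $T\ge1$ rounds, reweighted BPA satisfies*
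$$F(\hat x)-F(x^*)\le C\,\frac{P\,LB^2}{T^2},$$
*and plain BPA satisfies the same bound with $P^2$ in place of $P$.*

*Suppose also that $\|\nabla f_i(0)\|_q\le GLB$ for some $G\ge1$. Then these bounds hold with messages of $O(d\log(dmTG))$ bits, and each local descent takes $\mathrm{poly}(d,m,T,G)$ steps.*

Neither the exponent of $T$ nor the factor $P$ can be improved once $T\ge P$.

**Theorem 3.** *Let $2\le p\le\infty$, and let $K$ be the $\ell_p$ ball of radius $B$. Consider any randomized $T$-round protocol in which the workers' messages have prescribed lengths totalling $\Lambda\ge1$ bits. If $d\ge C(T\log(2T\Lambda))^4$, then there are losses satisfying Assumption 1 and $\|\nabla f_i(0)\|_q\le LB$ for which the output $\hat x$ obeys*
$$\mathbb EF(\hat x)-F(x^*)\ge c\,\frac{\min\{T,P\}\,LB^2}{T^2}.$$

Run Frank–Wolfe when $T\le P$ and reweighted BPA otherwise. Take $G=1$ and the message length of Theorem 2. For $d\ge C(T\log(dmT))^4$, the minimax error on the $\ell_p$ ball is then
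$$\Theta\!\left(LB^2\,\frac{\min\{T,\;p,\;\log d\}}{T^2}\right).\tag{6}$$
In $\ell_\infty$, Frank–Wolfe is optimal for the first $\log d$ rounds, and acceleration becomes possible after that.

The accelerated exponent also extends to matrices. The *UMD constant* of a norm is the least $\beta$ such that
$$\mathbb E\Big\|\epsilon_0Z_0+\sum_{k=1}^n\epsilon_k(Z_k-Z_{k-1})\Big\|^2\le\beta^2\,\mathbb E\|Z_n\|^2$$
for all finite martingales and all signs $\epsilon_k$. For the Schatten-$p$ norm with $p\ge2$, one has $\beta\le Cp$ (Randrianantoanina 2002; see Hytönen et al. 2016, Chapter 4, for the change of moment).

**Theorem 4.** *Let Assumptions 1 and 2 hold for a norm with UMD constant $\beta$. With a suitable potential, Algorithm 1 has error at most $C\beta^2LB^2/T^2$. For $d\times d$ matrices in the Schatten-$p$ norm, $2\le p\le\infty$, error $CP^2LB^2/T^2$ is attainable, and the lower bound of Theorem 3 still holds.*

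**Remark 2 (Local computation).** Plain BPA in $\ell_p$ is explicit, and its bound on the number of rounds is within $O(\sqrt P)$ of optimal. We do not know how to compute the weights of Theorem 1 efficiently. The potential in Theorem 4 is also defined implicitly.

## 5 Conclusions

We determined the high-dimensional round complexity (6) of smooth convex distributed learning in $\ell_p$ for all $p\ge2$. For $p>2$, local computation gives a polynomial saving over gradient aggregation under arbitrary heterogeneity. In the $\ell_\infty$ and operator norms the saving is quadratic, up to logarithms.

Three questions remain open: computing the weights efficiently, closing the factor $\sqrt P$ in the number of rounds for Schatten norms, and finding the rate for $p<2$.

## References

- Arjevani, Y., and Shamir, O. 2015. Communication complexity of distributed convex learning and optimization. *NeurIPS*.
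- Ball, K.; Carlen, E.; and Lieb, E. 1994. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115.
- Balles, L.; Pedregosa, F.; and Le Roux, N. 2020. The geometry of sign gradient descent. arXiv:2002.08056.
- Bernstein, J., and Newhouse, L. 2024. Old optimizer, new norm: An anthology. arXiv:2409.20325.
- Beznosikov, A.; Dvinskikh, D.; Bylinkin, D.; Semenov, A.; and Gasnikov, A. 2023. Bregman proximal method for efficient communications under similarity. arXiv:2311.06953.
- Boyd, S.; Parikh, N.; Chu, E.; Peleato, B.; and Eckstein, J. 2011. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3.
- Burkholder, D. L. 1991. Explorations in martingale theory and its applications. *Lecture Notes in Math.* 1464.
- Diakonikolas, J., and Guzmán, C. 2020. Lower bounds for parallel and randomized convex optimization. *JMLR* 21.
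- Duchi, J.; Agarwal, A.; and Wainwright, M. 2012. Dual averaging for distributed optimization. *IEEE Trans. Automat. Control* 57.
- Foster, D.; Rakhlin, A.; and Sridharan, K. 2017. ZigZag: A new approach to adaptive online learning. *COLT*.
- Guzmán, C., and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- Hytönen, T.; van Neerven, J.; Veraar, M.; and Weis, L. 2016. *Analysis in Banach Spaces, Volume I*. Springer.
- Jaggi, M. 2013. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*.
- Li, L.; Xu, W.; Chen, T.; Giannakis, G. B.; and Ling, Q. 2019. RSA: Byzantine-robust stochastic aggregation methods for distributed learning from heterogeneous datasets. *AAAI*.
- Maurey, B. 1974. Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque* 11.
- McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; and Agüera y Arcas, B. 2017. Communication-efficient learning of deep networks from decentralized data. *AISTATS*.
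- Mishchenko, K.; Malinovsky, G.; Stich, S.; and Richtárik, P. 2022. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*.
- Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM J. Comput.* 22.
- Randrianantoanina, N. 2002. Non-commutative martingale transforms. *J. Funct. Anal.* 194.
- Rogozin, A.; Beznosikov, A.; Dvinskikh, D.; Kovalev, D.; Dvurechensky, P.; and Gasnikov, A. 2021. Decentralized distributed optimization for saddle point problems. arXiv:2102.07758.
- Rosenthal, H. P. 1973. On subspaces of $L^p$. *Ann. of Math.* 97.
- Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.
- Sherman, J. 2017. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. *STOC*.
- Sidford, A., and Tian, K. 2018. Coordinate methods for accelerating $\ell_\infty$ regression and faster approximate maximum flow. *FOCS*.
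- Woodworth, B.; Patel, K. K.; and Srebro, N. 2020. Minibatch vs local SGD for heterogeneous distributed learning. *NeurIPS*.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

---

# Supplementary Document

## A Proof of Proposition 1

These properties are essentially Burkholder's, and we verify them for completeness. By symmetry take $x,y\ge0$, and put $t=x+y$.

In the second region, $\phi_s=\alpha_s(t^s-sxt^{s-1})$, so
$$\partial_x\phi_s=-\alpha_ss(s-1)xt^{s-2},\qquad\partial_y\phi_s=\alpha_sst^{s-2}\big(y-(s-2)x\big).$$
On the ray $y=(s-1)x$, the value and both derivatives agree with those of the first formula. The normal derivatives vanish on the axes. Hence $\phi_s$ is $C^1$.

The second derivative in direction $(a,b)$ is, in the two regions respectively,
$$s(s-1)\big(y^{s-2}b^2-(s-1)^sx^{s-2}a^2\big),\qquad\alpha_ss(s-1)t^{s-3}\big(t(b^2-a^2)-(s-2)x(a+b)^2\big).$$
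Both expressions are nonpositive when $|b|\le|a|$. Both are nonnegative when $a=0$, since $t\ge sx$ in the second region. This proves the concavity and convexity claims, with lines inside a boundary handled by continuity.

Clearly $\phi_s(x,0)\le0$. For the lower bound in the second region, scale to $t=1$ and consider
$$e(x)=\alpha_s(1-sx)-(1-x)^s+(s-1)^sx^s\qquad\text{on }[0,1/s].$$
Here $e(1/s)=e'(1/s)=0$, $e''(1/s)\ge0$, and $e''$ is nondecreasing. So $e$ is convex and nonnegative on a final subinterval, and concave before it. Since $e(0)=\alpha_s-1\ge0$ by Bernoulli's inequality, $e\ge0$ throughout.

The derivative bound is immediate in the first region. In the second, $t\le sy/(s-1)$, so both derivatives are at most $\alpha_sst^{s-1}\le s^2y^{s-1}$ in absolute value. ∎

## B Proof of Theorem 1

Let $h^*$ be the convex conjugate of $h$, and put $\mathcal G_\rho=\{u:h^*(u)\le\rho^2\}$. Since $0\le h\le\frac12\|\cdot\|_p^2$, we have $h^*\ge\frac12\|\cdot\|_q^2$. Hence $\|u\|_q\le2\rho$ on $\mathcal G_\rho$. We write $u1_E$ for the restriction of $u$ to a set $E$ of coordinates.

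**Step 1.** Let $1\le k\le p$ be an integer. We claim that among any $2^k$ disjointly supported vectors $y_a$ with $\|y_a\|_p\le R$, one satisfies $h(y_a)\le4R^2/k$.

Index the vectors by $a\in\{\pm1\}^k$. Draw independent uniform signs $\sigma_a$ and an independent uniform $\epsilon\in\{\pm1\}^k$. The vectors
$$z_l=\frac1k\sum_a\sigma_aa_ly_a,\qquad l=1,\dots,k,$$
have norm at most $2^{k/p}R/k\le2R/k$. Applying smoothness once for each $\epsilon_l$ gives $\mathbb Eh(\sum_l\epsilon_lz_l)\le2R^2/k$.

On the other hand, $\sum_l\epsilon_lz_l=\sum_a\sigma_a\frac{\langle a,\epsilon\rangle}ky_a$ has conditional mean $\sigma_\epsilon y_\epsilon$ given $(\epsilon,\sigma_\epsilon)$. Jensen's inequality and $h\ge0$ give $\frac12\mathbb Eh(y_\epsilon)\le2R^2/k$, which proves the claim.

Now take $2^k$ vectors $u_a\in\mathcal G_\rho$ and disjoint sets $E_a$. Put $R=\rho\sqrt k/2$, and choose $y_a$ supported on $E_a$ with $\|y_a\|_p\le R$ and $\langle u_a,y_a\rangle=R\|u_a1_{E_a}\|_q$. For some $a$ we have $\langle u_a,y_a\rangle\le h^*(u_a)+h(y_a)\le2\rho^2$. Therefore
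$$\min_a\|u_a1_{E_a}\|_q\le4\rho/\sqrt k.\tag{7}$$

**Step 2.** We claim that there is a vector $e\ge0$ with
$$\|e\|_q\le2\cdot8^k\rho\qquad\text{and}\qquad\|u1_{\{|u|>e\}}\|_q\le6\rho/\sqrt k\quad\text{for all }u\in\mathcal G_\rho.\tag{8}$$
Start from $e_0=0$. While $e_{a-1}$ fails the second condition, choose a violating $u_a$ and set
$$E_a=\{|u_a|>e_{a-1}\},\qquad e_a=e_{a-1}+4^k|u_a|.$$
Suppose this continues for $2^k$ steps. The sets $E'_a=E_a\setminus\bigcup_{a<b\le2^k}E_b$ are disjoint. For $b>a$ we have $|u_a|\le4^{-k}|u_b|$ on $E_b$, so
$$\|u_a1_{E_a\setminus E_a'}\|_q\le2^k4^{-k}\cdot2\rho\le2\rho/\sqrt k.$$
Then $\|u_a1_{E'_a}\|_q>4\rho/\sqrt k$ for every $a$, contradicting (7). The process thus stops within $2^k$ steps, and its last vector satisfies (8).

**Step 3.** Put $r=\sqrt p/\tau$ and $\rho_l=2^lr$ for $l\ge0$. Let $e_{k,l}$ satisfy (8) for $k$ and $\rho_l$. Define
$$w=\sum_{l\ge0}\;\sum_{1\le k\le p}\frac{e_{k,l}}{2^{l+2}16^k\rho_l},\qquad\mu_j=w_j^q .$$
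Then $\|w\|_q\le\sum_{l,k}2^{-l-1-k}\le1$, so $\sum_j\mu_j\le1$.

Fix $u\in\mathcal G_{\rho_l}$ and partition its support into sets $A_s$, $s\in S$. Coordinate $j$ goes to $A_s$ for the smallest $s\in S\setminus\{p\}$ with $|u_j|\le2^{l+2}16^s\rho_lw_j$. If there is no such $s$, it goes to $A_p$. We claim that
$$\|u1_{A_s}\|_q\le11\rho_l/\sqrt s.\tag{9}$$
If $s=\min S$, then $s<8$ and (9) follows from $\|u\|_q\le2\rho_l$. Otherwise $s\ge8$, and $|u|>e_{k,l}$ on $A_s$ for $k=\lfloor s/2\rfloor\ge s/3$. Then (8) gives (9).

For $s<p$, let $s'=s/(s-1)$ and $\vartheta=1-q/s'\in(0,1/s]$. Since $\vartheta=q(1/s-1/p)$, we have $\|y\|_{s,\mu}=\|w^\vartheta y\|_s$. Moreover $w>0$ on $A_s$, and
$$\|w^{-\vartheta}u1_{A_s}\|_{s'}=\Big(\sum_{j\in A_s}|u_j|^q\Big(\frac{|u_j|}{w_j}\Big)^{s'-q}\Big)^{1/s'}\le\Big(\frac{11\rho_l}{\sqrt s}\Big)^{1-\vartheta}\big(2^{l+2}16^s\rho_l\big)^\vartheta.$$
Because $\vartheta\le1/s\le1/4$, the right side is at most
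$$\frac{11\rho_l}{\sqrt s}\big(2^l16^s\sqrt s\big)^{1/s}\le\frac{220\cdot2^{l/4}\rho_l}{\sqrt s}.$$
Apply Hölder's inequality on each $A_s$, using (9) directly for $s=p$. This gives
$$\langle u,y\rangle\le220\cdot2^{l/4}\rho_l\,\mathcal N(y),\qquad\mathcal N(y):=\sum_{s\in S}\frac{\|y\|_{s,\mu}}{\sqrt s}.\tag{10}$$

**Step 4.** Given $y$, take $u=\nabla h(y)$ and the smallest $l\ge0$ with $u\in\mathcal G_{\rho_l}$. Then $h^*(u)\ge\rho_l^2/4-r^2$. Put $\lambda=2^l\ge1$ and $A=220\,\mathcal N(y)/r$. By (10),
$$h(y)=\langle u,y\rangle-h^*(u)\le r^2\big(1+A\lambda^{3/2}-\lambda^2/4\big)\le r^2(1+7A^4).$$
Now replace $y$ by $y/\tau$. With $t_s=\|y\|_{s,\mu}/s$, we have $\mathcal N(y/\tau)/r=\sum_s\gamma_st_s$. Since $\sum_s\gamma_s\le4$ and every $s\ge4$,
$$\Big(\sum_s\gamma_st_s\Big)^4\le64\sum_s\gamma_st_s^4\le64\Big(4+\sum_s\gamma_st_s^s\Big).$$
As $r^2=p/\tau^2$, the theorem follows. ∎

## C Proof of Theorem 2

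We use the normalization of Section 3. In both versions (3) holds and $\kappa\ge4$. Fix a phase. For $x\in K$, Proposition 1 and $\|x\|_{s,\mu_i}\le1$ give
$$U_i(x,y)\ge\frac\kappa\tau\big(\Psi_i(y)-4\big).\tag{11}$$
Together with (3) and Proposition 1, this yields three properties:

- **(U1)** For each $y$, the maps $z\mapsto U_i(z,y)$ and $z\mapsto U_i(z,y-z)$ are concave.
- **(U2)** For each $z$, the map $y\mapsto U_i(z,y)$ is convex.
- **(U3)** For $z\in K$, we have $U_i(z,0)\le0$ and $U_i(z,y)\ge\tau h_i(-y/\tau)-5\kappa/\tau$.

Define
$$V_i(y,v)=\sup_{z\in K}\{U_i(z,y)-\langle v,z\rangle\},\qquad W_i(y,v)=\sup_{z\in K}\{U_i(z,y-z)-\langle v,z\rangle\}.$$
Both functions are jointly convex by (U2). Put $g_i(x)=h_i(x-\hat x)$ and $g_0(x)=\langle\nabla F(\hat x),x-\hat x\rangle$, so that $g_0+\frac1m\sum_ig_i=F-F(\hat x)$.

**Step 1.** Suppose worker $i$ moves the state from $(y_i,v_i)$ to $(y_i',v_i')$. Let $z\in K$. By (U1) and the definition of $\omega_i$, the supremum defining $W_i(y_i+z,\omega_i(z))$ is attained at $z$. Hence
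$$W_i(y_i+z,\omega_i(z))=U_i(z,y_i)-\langle\omega_i(z),z\rangle\le V_i(y_i,v_i)+\langle v_i-\omega_i(z),z\rangle.$$
Add the inequality $g_i(z)\le g_i(x)+\langle\nabla g_i(z),z-x\rangle$. For every $x\in K$ this gives
$$W_i(y_i+z,\omega_i(z))+\langle\omega_i(z),x\rangle+g_i(z)\le V_i(y_i,v_i)+\langle v_i,x\rangle+g_i(x)+\langle\xi(z),z-x\rangle,$$
where $\xi$ is the worker's field. Average over the local iterates, and use Jensen's inequality and (5):
$$W_i(y_i',v_i')+\langle v_i',x\rangle+g_i(x_i)\le V_i(y_i,v_i)+\langle v_i,x\rangle+g_i(x)+\delta.\tag{12}$$

**Step 2.** Suppose the master then moves the states to $(y_i'',v_i'')$. By (U1) and the definition of $\bar\omega_i$,
$$V_i(y_i'-z,\bar\omega_i(z))=U_i(z,y_i'-z)-\langle\bar\omega_i(z),z\rangle\le W_i(y_i',v_i')+\langle v_i'-\bar\omega_i(z),z\rangle.$$
Averaging over $i$ and over the master's iterates, as in Step 1, gives
$$\frac1m\sum_i\big[V_i(y_i'',v_i'')+\langle v_i'',x\rangle\big]+g_0(x_0)\le\frac1m\sum_i\big[W_i(y_i',v_i')+\langle v_i',x\rangle\big]+g_0(x)+\delta.\tag{13}$$

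**Step 3.** Telescope (12) and (13) over the first $t\le\tau$ rounds. We have $V_i(0,0)\le0$ and $V_i(y,v)+\langle v,x\rangle\ge U_i(x,y)$. With superscripts denoting rounds,
$$\frac1m\sum_iU_i(x,y_i^t)+\sum_{k=1}^t\Big[g_0(x_0^k)+\frac1m\sum_ig_i(x_i^k)\Big]\le t\big(F(x)-F(\hat x)+2\delta\big).\tag{14}$$
Take $t=\tau$ and $x=x^*$. Then $y_i^\tau=\tau(\bar x_i-\bar x_0)$, where bars denote averages over the phase. By (U3) and convexity,
$$g_0(\bar x_0)+\frac1m\sum_i\big(g_i(\bar x_i)+h_i(\bar x_0-\bar x_i)\big)\le F(x^*)-F(\hat x)+\frac{5\kappa}{\tau^2}+2\delta.$$
The left side is the bracket in (2). Let $\Delta_n$ be the optimality gap of the anchor after $n$ phases. We obtain
$$\Delta_{n+1}\le\tfrac12\Delta_n+3\kappa\,2^{-n/2}.$$
Since $\kappa\ge4$, this remains true if $\delta$ is doubled.

The initial round gives $F(\hat x)\le F(z)+\langle\nabla F(z),x^*-z\rangle+2\le F(x^*)+2$, so $\Delta_0\le2$. By induction, $\Delta_n\le15\kappa\,2^{-n/2}$. The first $n$ phases end within $12\cdot2^{n/4}$ rounds. The error after $T$ rounds is therefore $O(\kappa/T^2)$, which proves both rates.

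**Step 4.** It remains to bound the local work and the message length. Here "polynomial" means polynomial in $d,m,T,G$.

Take $x=\hat x$ in (14). Since $g_i\ge0$ and $|g_0|=O(G)$ on $K$, inequality (11) gives $\Psi_i(y_i^t)=O(m\tau^2G)$. In the next round, $U_i$ is evaluated only at points $(z,y)$ with $z\in K$ and $\|y-y_i^t\|_\infty\le2$. There
$$\max\{1,|y_j|/s\}^s\le e^2\big(1+(|y^t_{ij}|/s)^s\big).$$
By Proposition 1, every partial derivative of $U_i$ at these points is $O(\kappa p(1+\Psi_i(y_i^t)))$.

Consequently the fields $\xi$, the slopes $v_i$, and the Lipschitz constants of both sides of (12) and (13) on the relevant ranges are polynomially bounded. So (5) takes polynomially many steps.

Now round $v_i$ and $\nabla f_i(\hat x)$ to inverse-polynomial precision, and round $x_i$ and $x_0$ to a public net of $K$ of the same precision. This at most doubles $\delta$ in (12) and (13). By induction over the rounds, all the bounds above persist. Finally, replace $\mu_j$ by $\lceil d\mu_j\rceil/(2d)\ge\mu_j/2$. These weights still sum to at most one, and (3) holds with $C_0$ doubled. Each message now has $O(d\log(dmTG))$ bits. ∎

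## D Proof of Theorem 3

In this proof we use the normalized norms $|x|_s=(d^{-1}\sum_j|x_j|^s)^{1/s}$ and the pairing $\langle u,x\rangle=d^{-1}\sum_ju_jx_j$. After rescaling, $L=B=1$ and $K$ is the unit ball of $|\cdot|_p$, which contains $[-1,1]^d$.

Let $N$ be the odd number in $\{T+1,T+2\}$, and set
$$k=\max\big\{2,\lfloor\min\{p,T,\tfrac18\log_2d\}\rfloor\big\},\qquad M=(8N\Lambda)^4,\qquad\theta=\frac{2k}{3(N+k-1)}.$$
Then $\min\{T,P\}/16\le k\le\min\{p,N\}$, $4^k\le16d^{1/4}$, and $\theta\ge k/(3N)$. Put $k'=k/(k-1)$.

Consider the complete $M$-ary tree of depth $N$. For leaves $a,b$, let $a\wedge b\in\{0,\dots,N\}$ be the depth of their last common ancestor.

**Step 1.** We construct vectors $x^a\in[-1,1]^d$ and $u^a$, and a number $c_0$, such that
$$|u^a|_{k'}\le4,\qquad\big|\langle u^a,x^b\rangle-c_0-\theta\,1\{a\wedge b\text{ is odd}\}\big|\le\theta/8\quad\text{for all leaves }a,b.\tag{15}$$

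The $d$ coordinates are sampled independently, each as follows. Attach an infinite path below every leaf, and place an independent fair bit at every node. Draw $\ell$ uniformly from $\{1-k,\dots,N-1\}$, and put $\ell_0=\max\{\ell,0\}$ and $\ell_1=\min\{\ell+k,N\}$.

- The coordinate of $u^a$ is $2^{\ell_1-\ell_0}$ if all bits on the path of $a$ at depths in $(\ell_0,\ell_1]$ equal one. Otherwise it is zero.
- The coordinate of $x^b$ is $(-1)^\nu$, where $\nu$ is the first depth beyond $\ell_0$ at which the path through $b$ has a zero bit.

Let $i=a\wedge b$, and let $i'$ be the point of $[\ell_0,\ell_1]$ nearest to $i$. Condition on $\ell$ and on the coordinate of $u^a$ being nonzero. Then $\nu-i'$ is geometric on $\{1,2,\dots\}$ with parameter $1/2$. Given $\ell$, the product of the two coordinates therefore has mean $-\frac13(-1)^{i'}$.

Each depth $i\in\{1,\dots,N\}$ lies in $(\ell_0,\ell_1]$ for exactly $k$ of the $N+k-1$ values of $\ell$. So the unconditional mean changes by $(-1)^{i+1}\theta$ when $a\wedge b$ goes from $i-1$ to $i$. It thus equals $c_0+\theta\,1\{a\wedge b\text{ is odd}\}$ for some $c_0$.

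Each coordinate of $u^a$ has mean one, and all these variables are bounded by $2^k$. By Hoeffding's inequality, the probability that some $\langle u^a,x^b\rangle$ or $|u^a|_1$ deviates from its mean by more than $\theta/8$ is at most
$$4M^{2N}\exp\big(-d\theta^2/(128\cdot4^k)\big).$$
This is below one when $d^{3/4}\ge CN^3\log M$, which our hypothesis on $d$ ensures. Fix an outcome with no such deviation. Then $|u^a|_{k'}^{k'}\le2^{k(k'-1)}|u^a|_1\le2^{k'+1}$, and (15) follows.

**Step 2.** Every internal node of the depth-$N$ tree independently points to a uniformly random child. Split the workers into two groups, Alice and Bob, each of size at least $m/3$. Alice knows the pointers at even depths, and Bob knows those at odd depths.

Let $\mathcal A$ and $\mathcal B$ be the sets of leaves whose paths obey Alice's and Bob's pointers, respectively. They share exactly one leaf $a^*$. Let $D_{\mathcal A}(x)$ be the $|\cdot|_k$-distance from $x$ to $\mathrm{conv}\{x^a:a\in\mathcal A\}$, and define $D_{\mathcal B}$ likewise. Alice's workers hold $D_{\mathcal A}^2/(2k)$, and Bob's hold $D_{\mathcal B}^2/(2k)$.

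The function $\frac12|\cdot|_k^2$ is $(k-1)$-smooth in $|\cdot|_k$ (Ball et al. 1994). Each loss is convex, and at every point it is touched from above by a translate of $|\cdot|_k^2/(2k)$. It is therefore $1$-smooth in $|\cdot|_k$, and hence in $|\cdot|_p\ge|\cdot|_k$.

Every loss attains its minimum, zero, at $x^{a^*}\in K$. This gives the required gradient bound at the origin, and
$$F(x^*)=0,\qquad F\ge\frac{(D_{\mathcal A}+D_{\mathcal B})^2}{12k}.\tag{16}$$

**Step 3.** Let $a'$ be a sibling of $a^*$. A leaf $a\in\mathcal A$ either equals $a^*$ or leaves its path at one of Bob's nodes. In both cases $a\wedge a^*$ is odd. So (15) gives, for every $x$,
$$\langle u^{a^*},x\rangle\ge c_0+\tfrac78\theta-4D_{\mathcal A}(x).$$

Now let $b\in\mathcal B$. If $b$ does not share the parent of $a^*$, then $b\wedge a^*=b\wedge a'$ is even. If it does, at most one of these two numbers is odd. Hence
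$$\langle u^{a^*}+u^{a'},x\rangle\le2c_0+\tfrac54\theta+8D_{\mathcal B}(x).$$
Combining the two bounds,
$$\langle u^{a^*}-u^{a'},x\rangle\ge\theta/2-8\big(D_{\mathcal A}(x)+D_{\mathcal B}(x)\big).$$
By (16), any $x$ with $F(x)<\theta^2/(3072k)$ identifies $a^*$ among its siblings as the maximizer of $\langle u^a,x\rangle$.

**Step 4.** We show that the protocol cannot identify this last pointer. Fix its random bits and pad it to $N-1$ rounds. The master's replies and output are then functions of the workers' messages.

Let $n_t$ be the depth-$t$ node on the path to $a^*$. In round $t$, let the owner of $n_{t-1}$ also reveal its pointer. The resulting transcript $Q_t$ determines $n_t$ and has entropy at most $H=\Lambda+N\log_2M$. Let $e_t$ be the expected total variation distance between the uniform law and the law of the pointer at $n_t$ given $Q_t$. Thus $e_0=0$.

Suppose Alice owns $n_{t-1}$; the other case is symmetric. Let $Q'$ consist of $Q_{t-1}$ and Bob's messages in round $t$. Each value of $Q'$ corresponds to a product set of inputs, so the two inputs are independent given $Q'$. It follows that Alice's input has the same law given $Q'$ as given $Q_{t-1}$. Likewise, Bob's input has the same law given $Q_t$ as given $Q'$.

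Let $\zeta_j\in[0,1]$ be the distance from uniform of the pointer at the $j$-th child of $n_{t-1}$, given $Q'$. If $J$ is Alice's pointer at $n_{t-1}$, then
$$e_t=\mathbb E\zeta_J\le e_{t-1}+\mathbb E\,\frac1M\sum_j\zeta_j.$$
The pointers are independent under the prior. So the relative entropies of these $M$ conditional laws sum to at most $\log(1/\Pr(Q'))$, whose mean is at most $H$. Pinsker's and Jensen's inequalities give
$$e_t\le e_{t-1}+\sqrt{H/(2M)}.$$

Since $M\ge8N^2H$, we obtain $e_{N-1}\le1/4$. No function of $Q_{N-1}$ guesses the last pointer with probability above $1/4+1/M\le1/2$. By Step 3,
$$\mathbb EF(\hat x)\ge\frac{\theta^2}{6144k}\ge\frac{ck}{T^2}.$$
Averaging over the protocol's random bits and fixing a worst instance completes the proof. ∎

## E Proof of Theorem 4

Rescale so that $L=B=1$. Every worker uses the potential
$$U(x,y)=\frac1\tau\sup\,\mathbb E\Big[\tfrac12\Big\|y-\sum_{k=1}^n\theta_k(Z_k-Z_{k-1})\Big\|^2-\beta^2\|Z_n\|^2\Big].$$
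The supremum is over $n\ge0$, multipliers $\theta\in\{0,1\}^n$, and finitely valued martingales with $Z_0=x$. This is Burkholder's extremal construction.

By convexity, the UMD inequality extends to multipliers in $[-1,1]$. Using it for the upper bound and $n=0$ for the lower bound,
$$\tfrac12\|y\|^2-\beta^2\|x\|^2\le\tau U(x,y)\le\|y\|^2.$$
Since $h_i\le\frac12\|\cdot\|^2$, property (U3) holds with $\kappa=4\beta^2$. Property (U2) holds because $U(x,\cdot)$ is a supremum of convex functions.

For (U1), let $x=\lambda x'+(1-\lambda)x''$ and $\theta_1\in\{0,1\}$. Let the martingale first move to $x'$ or $x''$, with probabilities $\lambda$ and $1-\lambda$, and then follow a near-optimal continuation. Inserting idle steps lets the two continuations share one multiplier sequence. Hence
$$U(x,y)\ge\lambda U\big(x',y-\theta_1(x'-x)\big)+(1-\lambda)U\big(x'',y-\theta_1(x''-x)\big),$$
which is (U1).

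As $U$ is locally bounded, the concave functions in (U1) have locally bounded supergradients. Use these as $\omega_i$ and $\bar\omega_i$. Steps 1–3 of Appendix C then apply unchanged and give error $O(\beta^2/T^2)$.

For Schatten norms, replace $p$ by $P$ as in Section 3 and use $\beta\le CP$. For the lower bound, compose the losses of Theorem 3 with the map that extracts the diagonal of a matrix. This map is a contraction from the Schatten-$p$ norm to $\ell_p$, and it sends the matrix ball onto the vector ball. Smoothness and the optimal value are therefore preserved. ∎
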